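# High-Probability Generalisation from Average Stability

Claude

*Autonomous unpublished manuscript*

## Abstract

We establish exponential tail bounds on the generalisation gap of algorithms that are stable only on average over the position of the resampled observation. For bounded losses and $n$ observations, we show that the gap is at most of order $\sqrt{\log(1/\delta)/n}+\beta\log^{5/2}(n)\log(1/\delta)$ with probability $1-\delta$, where $\beta$ bounds a polylogarithmic moment of the average influence. Up to the factor $\log^{5/2}n$, this is the optimal rate for uniformly stable algorithms. Here, however, single observations may have influence of order one, and the data may decide which ones do. The proof expands the moments of the gap in minors of a Jacobian and controls these minors by a counting argument. When influences add up over groups of deleted observations, we remove the logarithmic factor and obtain explicit constants. As an application, we derive a graph-independent tail bound for decentralised stochastic gradient descent.

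## 1. Introduction

A basic task in statistical learning is to bound the difference between the loss of a trained model on new data and its loss on the training data. Algorithmic stability does so by measuring how much the model changes when one observation is resampled (Rogers and Wagner, 1978; Bousquet and Elisseeff, 2002). We call this change the influence of the observation.

To bound the gap in expectation, it suffices that the influences be small on average (Shalev-Shwartz et al., 2010). The average can be far smaller than the maximum. A support vector machine ignores most of its sample, and a gradient method is barely affected by observations with small gradients (Kuzborskij and Lampert, 2018; Lei and Ying, 2020). In a network, nearby data affect an agent more than distant data, yet the average influence admits a bound that does not involve the graph (Richards and Rebeschini, 2020; Le Bars et al., 2024).

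Sharp bounds in high probability, on the other hand, are stated in terms of the largest influence. If every influence is at most $\beta$, the gap is $O(\sqrt{\log(1/\delta)/n}+\beta\log(1/\delta))$ with probability $1-\delta$. This was proved up to logarithmic factors by Feldman and Vondrák (2019) and Bousquet et al. (2020), and without them by Nguyen-Cung and Nguyen (2026). Dewasurendra (2026) gave a matching lower bound.

Abou-Moustafa and Szepesvári (2019) drew attention to the divide between strong notions of stability, which give exponential tails, and weak ones. Existing relaxations ask that each influence be small with high probability (Kutin and Niyogi, 2002), on a typical test point (Deng et al., 2021), or in a high moment (Yuan and Li, 2023). These conditions still constrain every observation separately. To our knowledge, it has remained open whether the average influence alone gives exponential tails at the optimal rate, even up to logarithmic factors.

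### 1.1 Contributions

We answer this question in the affirmative. The main difficulty is that the influential observations depend on the sample. One cannot condition on them in advance, and the effect of replacing several observations need not be bounded by the sum of their individual effects. We address this with an integration by parts formula in which only first differences of the algorithm appear.

Our results are the following.

1. **Average stability suffices.** We bound the moments of the gap by the moments of the average influence, losing a factor $\log^{5/2}n$ against the optimal rate for uniform stability. No other property of the algorithm is used.
2. **Deletions suffice for symmetric algorithms.** If the effects of deleting one observation sum to at most $\gamma$ on every sample, then the gap is of order $\sqrt{\log(1/\delta)/n}+\gamma/n$, up to a polylogarithmic factor on the second term.
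3. **Explicit bounds for additive influences.** If influences add up over deleted groups, we obtain Hoeffding's bound plus a logarithm-free term that only involves the observed sample. This applies to decentralised stochastic gradient descent on any graph.

Section 2 defines average stability and Section 3 states the results. Section 4 presents the two estimates behind the main theorem, and Section 5 concludes. Proofs are in Appendices A and B.

## 2. Average Stability

Let $S=(Z_1,\dots,Z_n)$, $n\ge2$, be i.i.d. from a distribution $\mu$ on a standard Borel space $\mathcal Z$. Let $\ell:\mathcal W\times\mathcal Z\to[0,1]$ be a loss, and let $A$ map samples to models in $\mathcal W$. The algorithm may use a random seed that is independent of the data. The seed is shared by all runs and included in all probabilities. All maps are assumed measurable.

The *Generalisation Gap* is
$$
G:=\int\ell(A(S),z)\,\mu(dz)-\frac1n\sum_{i=1}^n\ell(A(S),Z_i).
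$$
We compare models through the pseudometric $\rho(w,w'):=\sup_z|\ell(w,z)-\ell(w',z)|$. Let $(Z_1',\dots,Z_n')$ be an independent copy of $S$, and let $S^{(j)}$ be $S$ with $Z_j$ replaced by $Z_j'$. The influence of observation $j$ and the *Average Influence* are
$$
\Delta_j:=\rho\big(A(S),A(S^{(j)})\big),\qquad \overline\Delta:=\frac1n\sum_{j=1}^n\Delta_j .
$$
We write $\|\cdot\|_p$ for the $L_p$ norm of a random variable, and $C$ for universal constants. The classical bound in expectation reads as follows.

**Proposition 1 (Bousquet and Elisseeff, 2002).** *We have $|\mathbf EG|\le\mathbf E\overline\Delta$.*

*Proof.* Exchanging $Z_j$ and $Z_j'$ gives $\mathbf EG=\frac1n\sum_j\mathbf E[\ell(A(S),Z'_j)-\ell(A(S^{(j)}),Z_j')]$. ∎

**Remark (Higher moments are needed).** Let $\mu$ be atomless and fix a set of samples of probability $\delta$. On this set, let $A$ return a model with loss zero on the sample and one elsewhere. Otherwise, let it return a model with loss zero everywhere. Then $G=1$ with probability $\delta$, while $\|\overline\Delta\|_q\le2\delta^{1/q}$. Hence no moment of fixed order yields exponential tails.

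**Remark (Averaging before taking moments).** For $q\ge\log n$ we have $\|\max_j\Delta_j\|_q\le e\max_j\|\Delta_j\|_q$. High moments of individual influences therefore measure the most influential observation. If $k$ data-dependent observations have influence one and the others have none, these moments are of order one, whereas $\overline\Delta=k/n$. The condition of Yuan and Li (2023) is of the individual type. It uses a random test point instead of a supremum, so neither their condition nor ours contains the other.

## 3. Results

Section 3.1 treats general algorithms. Section 3.2 treats algorithms whose influences add up.

### 3.1 General Algorithms

We first give the moment bound, and then two tail bounds that follow from it.

**Theorem 2 (Moment bound under average stability).** *For any algorithm, any even integer $p\ge2$ and any $q\ge\max\{p,\log^2n\}$,*
$$
\|G\|_p\le\underbrace{4\sqrt{\frac pn}}_{\text{Sampling Term}}+\underbrace{C\,p\,\log^{5/2}(n)\,\|\overline\Delta\|_q}_{\text{Stability Term}} .
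$$

*Proof.* See Appendix A.4. ∎

**Corollary 3 (Tail bound under average stability).** *Let $\delta\in(0,1/2)$, and suppose that $\|\overline\Delta\|_q\le\beta$ for some $q\ge\log(1/\delta)+\log^2n+2$. Then, with probability at least $1-\delta$,*
$$
|G|\le C\Big(\sqrt{\frac{\log(1/\delta)}n}+\beta\log^{5/2}(n)\log(1/\delta)\Big).
$$

*Proof.* Let $p$ be the smallest even integer with $p\ge\log(1/\delta)$. Combine Theorem 2 with $\mathbf P(|G|>e\|G\|_p)\le e^{-p}$. ∎

Uniform $\beta$-stability implies $\overline\Delta\le\beta$. The lower bound of Dewasurendra (2026) thus shows that Corollary 3, wherever it is not vacuous, can be improved by at most the factor $\log^{5/2}n$.

For symmetric algorithms it is often easier to delete observations than to replace them. The next condition is average sensitivity in the sense of Varma and Yoshida (2021), measured in $\rho$.

**Corollary 4 (Tail bound under average deletion stability).** *Let $A$ be deterministic, defined on samples of every finite size, and invariant under permutations. Suppose that every sample $s$ satisfies*
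$$
\sum_j\rho\big(A(s),A(s\text{ with its }j\text{-th entry deleted})\big)\le\gamma .
$$
*Then, for $\delta\in(0,1/2)$, with probability at least $1-\delta$,*
$$
|G|\le C\Big(\sqrt{\frac{\log(1/\delta)}n}+\frac\gamma n\log^9\frac n\delta\Big).
$$

*Proof.* See Appendix A.5. ∎

We have not optimised the exponent 9.

### 3.2 Additive Influences

Many stability proofs control the deletion of a whole group at no extra cost. For $T\subseteq[n]$, let $s_{-T}$ be the sample $s$ with the entries in $T$ left blank, and suppose that $A$ is defined on such samples. We call nonnegative weights $a_j(s)$ *additive influences* if
$$
\rho\big(A(s),A(s_{-T})\big)\le\sum_{j\in T}a_j(s)\qquad\text{for all }s\in\mathcal Z^n,\ T\subseteq[n]. \tag{1}
$$
The weights may depend on the seed. Let $\overline a(s):=\frac1n\sum_ja_j(s)$.

**Theorem 5 (Tail bound under additive influences).** *Assume (1). For any $\beta>0$ and $\delta\in(0,1)$,*
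$$
\mathbf P\Big(G>\sqrt{\frac{\log(1/\delta)}{2n}}+4\beta\big(1+\sqrt{\log(1/\delta)}\big)^2\ \text{ and }\ \overline a(S)\le\beta\Big)\le\delta .
$$
*The same holds for $-G$.*

*Proof.* See Appendix B.1. ∎

The first term is Hoeffding's bound for an independent test set of size $n$, including its constant. The weights need to be small only on the observed sample, since $a_j=1$ is always admissible.

Two special cases follow directly.

- Suppose that replacing observation $j$ never moves the model by more than $\beta_j$. Filling blanks with a fixed point gives (1) with $a_j=\beta_j$. The logarithm-free bound for uniform stability therefore holds with $\frac1n\sum_j\beta_j$ in place of $\max_j\beta_j$.
- Suppose that the output is unchanged by deletions outside a data-dependent set of $k$ observations, as in a stable compression scheme. Then we may take $\beta=k/n$.

We next consider a set $\mathcal V$ of agents that share the $n$ observations and communicate through a stochastic matrix $P$. Let $\Pi$ be the Euclidean projection onto a closed convex set $\mathcal W\subseteq\mathbb R^d$. Decentralised SGD performs the updates
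$$
X_v^{s+1}=\Pi\Big(\sum_{w\in\mathcal V}P_{vw}(X_w^s-\eta g_w^s)\Big),\qquad g_w^s=\nabla\ell(X_w^s,Z_{I_w^s}).
$$
The starting points in $\mathcal W$ and the indices $I_w^s$ are independent of the data. Below, $|\cdot|$ is the Euclidean norm.

**Corollary 6 (Tail bound for decentralised SGD).** *Let each $\ell(\cdot,z)$ be convex and $\kappa$-smooth on $\mathbb R^d$. On $\mathcal W$, let it take values in $[0,1]$ and have gradients of norm at most $L$. If $\eta\le2/\kappa$, then Theorem 5 applies to $A(S)=X_v^{t+1}$ with*
$$
\overline a(S)=\frac{\eta L}n\sum_{s=1}^t\sum_{w\in\mathcal V}(P^{t+1-s})_{vw}\,|g_w^s|\ \le\ \frac{\eta L^2t}n .
$$

*Proof.* See Appendix B.2. ∎

This gives a high-probability counterpart of the graph-independent bound of Richards and Rebeschini (2020). To compare it with uniform stability, consider the lazy random walk on a cycle, with one observation per agent, $t=n$ and $\eta=n^{-1/2}$. The corresponding bound on the influence of the agent's own observation is of order $\eta L^2\sum_{s\le t}(P^s)_{vv}$, which does not decay with $n$. Corollary 6 gives a gap of order $n^{-1/2}\log(1/\delta)$.

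## 4. Expansion and Counting Bounds

By symmetrisation, Theorem 2 reduces to a statement on the discrete cube. Let $h:\{-1,1\}^n\to[-1,1]^n$, extended multilinearly to $[-1,1]^n$. Define
$$
F(x):=\sum_ix_ih_i(x),\qquad u_j(x):=\max_i|\partial_jh_i(x)|,\qquad u(x):=\sum_ju_j(x).
$$

**Proposition 7 (Moment bound on the cube).** *Let $\sigma$ be uniform on $\{-1,1\}^n$, and let $p,q$ be as in Theorem 2. Then*
$$
\|F(\sigma)\|_p\le4\sqrt{np}+Cp\log^{5/2}(n)\,\|u(\sigma)\|_q .
$$

*Proof.* See Appendix A.3. ∎

The proof rests on the two lemmas below.

### 4.1 Moment Expansion through Integration by Parts

Repeated integration by parts normally produces higher derivatives of $h$, whose sums are not controlled by $u$. These derivatives cancel once the terms are grouped into determinants. The same cancellation underlies the Gaussian change of variables formula of Ramer (1974).

Let $M_{ij}:=-\partial_jh_i$. For $T\subseteq[n]$, let $D_T$ be the determinant of $(M_{ij})_{i,j\in T}$. For $l\in T$, let $D_{T,l}$ be the same determinant with column $l$ replaced by $(h_i)_{i\in T}$. Under $\mathbf E_T$, the coordinates of $x$ are independent, uniform on $[-1,1]$ inside $T$, and uniform on $\{-1,1\}$ outside $T$. Write $(p)_k=p(p-1)\cdots(p-k+1)$, and omit terms whose coefficient vanishes.

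**Lemma 8 (Moment expansion).** *For all integers $p\ge2$ and $K\ge1$,*
$$
\begin{aligned}
\mathbf EF(\sigma)^p={}&\sum_{k=1}^K\sum_{|T|=k}\mathbf E_T\Big[(p-1)_kF^{p-1-k}\sum_{l\in T}h_lD_{T,l}-(p)_kF^{p-k}D_T\Big]\\
&+(p-1)_K\sum_{|T|=K}\sum_{i\notin T}\mathbf E_T\big[x_iF^{p-1-K}D_{T\cup\{i\},i}\big].
\end{aligned}
$$

*Proof.* See Appendix A.1. ∎

### 4.2 Counting Bound through Spread Families

By Hadamard's inequality, $|D_T|$ is controlled by $\prod_{j\in T}u_j$. At one fixed point, these products sum over $|T|=k$ to at most $u^k/k!$. In Lemma 8, however, each $T$ is evaluated on a different face of the cube. The next lemma bounds the resulting loss.

Let $B_\theta$ be a random subset of $[n]$ that contains each element independently with probability $\theta$.

**Lemma 9 (Counting bound).** *Let $k\ge1$ and $K=\lceil\log_2n\rceil+1$. Let $\alpha_1,\dots,\alpha_n$ be nonnegative functions on subsets of $[n]$, with $\alpha_j(T)=\alpha_j(T\cup\{j\})$. Suppose that, for all $|T|\le k$, $\theta\in[0,1/2]$ and $j\in[n]$,*
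$$
\text{(a)}\quad\mathbf E\sum_{l\notin T\cup B_\theta}\alpha_l(T\cup B_\theta)\le\Gamma,\qquad\quad\text{(b)}\quad\mathbf E\,|\alpha_j(T\cup B_\theta)-\alpha_j(T)|\le4\theta\Gamma .
$$
*Then*
$$
\sum_{j_1,\dots,j_k\ \mathrm{distinct}}\ \prod_{t=1}^k\alpha_{j_t}(\{j_1,\dots,j_k\})\le(64k^2K\Gamma)^k .
$$

*Proof.* See Appendix A.2. ∎

The proof combines three known devices. We pass to a spread subfamily, as in work on sunflowers (Alweiss et al., 2021). We compare a planted set with a random one through a second moment (Mossel et al., 2022). We also use that influence survives a sparse random perturbation, as Kenyon and Kutin (2004) did for Boolean functions.

## 5. Conclusion

We have shown that the Average Influence governs the tails of the Generalisation Gap as well as its mean. For general algorithms the rate is optimal up to $\log^{5/2}n$. For additive influences it is optimal up to constants.

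We do not know whether a logarithmic factor is necessary in Theorem 2. Our argument loses it through Hadamard's inequality and Lemma 9. It would also be of interest to extend Theorem 2 to unbounded losses, and to replace the range of the loss in the Sampling Term by its variance.

## Appendix A. Proofs for General Algorithms

We prove Lemmas 8 and 9, then Proposition 7, and finally Theorem 2 and Corollary 4.

### A.1 Proof of Lemma 8

Fix a nonempty $T$, and let $(c_{il})_{i,l\in T}$ be the cofactors of $(M_{il})_{i,l\in T}$. Then $D_{T,l}=\sum_{i\in T}c_{il}h_i$. The cofactors of a Jacobian satisfy Piola's identity $\sum_{l\in T}\partial_lc_{il}=0$ (Evans, 2010, Section 8.1.4). Hence
$$
\sum_{l\in T}\partial_lD_{T,l}=-\sum_{i,l\in T}c_{il}M_{il}=-|T|D_T. \tag{2}
$$
For $i\in T$, Cramer's rule gives $\sum_{l\in T}M_{il}D_{T,l}=h_iD_T$. For $i\notin T$, the expansion of a bordered determinant gives $\sum_{l\in T}M_{il}D_{T,l}=h_iD_T-D_{T\cup\{i\},i}$. Since $\partial_lF=h_l-\sum_ix_iM_{il}$, we obtain
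$$
\sum_{l\in T}D_{T,l}\,\partial_lF=\sum_{l\in T}h_lD_{T,l}-FD_T+\sum_{i\notin T}x_iD_{T\cup\{i\},i}. \tag{3}
$$

Let $\Phi(y)=y^{p-1}$ and
$$
Q_k:=\sum_{|T|=k}\sum_{l\in T}\mathbf E_{T\setminus\{l\}}\big[x_l\,\Phi^{(k-1)}(F)\,D_{T,l}\big].
$$
Then $Q_1=\mathbf EF(\sigma)^p$, and $Q_{K+1}$ is the last term in the lemma.

For smooth $g$ and $l\in T$, the fundamental theorem of calculus gives $\mathbf E_{T\setminus\{l\}}[x_lg]=\mathbf E_T[\partial_lg]$. Applying this to $Q_k$ and using (2) and (3) yields
$$
Q_k=\sum_{|T|=k}\mathbf E_T\Big[\Phi^{(k)}(F)\sum_{l\in T}h_lD_{T,l}-\big(F\Phi^{(k)}(F)+k\Phi^{(k-1)}(F)\big)D_T\Big]+Q_{k+1}.
$$
Finally, $y\Phi^{(k)}(y)+k\Phi^{(k-1)}(y)=(p)_ky^{p-k}$. Summing over $k=1,\dots,K$ proves the claim. ∎

### A.2 Proof of Lemma 9

Condition (a), applied with $\theta=0$ and $T\setminus\{j\}$, shows that $\alpha_j(T)\le\Gamma$ for $|T|\le k$. We may assume $\Gamma>0$.

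**Levels.** Consider the $K$ levels $\Gamma,\Gamma/2,\dots,\Gamma/2^{K-1}$. The lowest is at most $\Gamma/n$. The *pattern* of a tuple $(j_1,\dots,j_k)$ is $(b_1,\dots,b_k)$, where $b_t$ is the smallest level that is at least $\alpha_{j_t}(\{j_1,\dots,j_k\})$.

Fix a pattern and put $\pi_t:=b_t/(64k^2\Gamma)$. We claim that at most $\prod_t\pi_t^{-1}$ tuples have this pattern. Each pattern then contributes at most $(64k^2\Gamma)^k$. As there are at most $K^k$ patterns, the lemma follows.

**A spread subfamily.** Suppose that the claim fails. Choose an inclusion-maximal $I\subseteq[k]$ for which some values $(y_t)_{t\in I}$ extend to more than $\prod_{t\notin I}\pi_t^{-1}$ tuples with the pattern. The empty set qualifies and $[k]$ does not, so $I\ne[k]$.

Let $(j_t)$ be uniform among these extensions. By maximality, for every $I'\subseteq[k]\setminus I$ and all values $(y_t)_{t\in I'}$,
$$
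\mathbf P(j_t=y_t\text{ for all }t\in I')\le\prod_{t\in I'}\pi_t. \tag{4}
$$
Put $Y:=\{y_t:t\in I\}$ and $J:=\{j_t:t\notin I\}$. Let $t_0$ maximise $b_t$ over $t\notin I$, and write $b=b_{t_0}$ and $\pi=\pi_{t_0}$.

By (4) we have $1\le n\pi$, so $b$ is not the lowest level. Therefore $\alpha_{j_{t_0}}(Y\cup J)>b/2$ always. A union bound over positions in (4) also gives $\mathbf P(E\subseteq J)\le(k\pi)^{|E|}$ for every set $E$.

**A test that detects $J$.** Let $\theta:=k^2\pi=b/(64\Gamma)$, and let $B:=B_\theta\setminus Y$ be independent of $J$. Define
$$
\mathcal E:=\{X\subseteq[n]\setminus Y:\ \alpha_j(Y\cup X)>b/4\text{ for some }j\in X\}.
$$
Condition (b) at $T=Y\cup J$, together with Markov's inequality, gives
$$
\mathbf P(J\cup B\in\mathcal E)\ge1-16\theta\Gamma/b=3/4 .
$$
Since $\alpha_j$ does not depend on the membership of $j$, condition (a) at $T=Y$ gives
$$
\mathbf P(B\in\mathcal E)\le\frac4b\,\mathbf E\sum_{j\in B}\alpha_j(Y\cup B)=\frac4b\,\frac\theta{1-\theta}\,\mathbf E\sum_{j\notin Y\cup B}\alpha_j(Y\cup B)\le\frac{8\theta\Gamma}b=\frac18 .
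$$

**No such test exists.** The law of $J\cup B$ has density $f(X)=\mathbf E_J[\theta^{-|J|}\mathbb 1\{J\subseteq X\}]$ with respect to the law of $B$. If $J'$ is an independent copy of $J$, then
$$
\mathbf Ef(B)^2=\mathbf E\,\theta^{-|J\cap J'|}\le\mathbf E_{J'}\sum_{E\subseteq J'}\Big(\frac{k\pi}\theta\Big)^{|E|}\le\Big(1+\frac1k\Big)^k\le e .
$$
The Cauchy–Schwarz inequality now yields $(3/4)^2\le e/8$, which is false. ∎

### A.3 Proof of Proposition 7

We first record an estimate that is used to verify condition (b). Let $g$ map subsets of $[n]$ to a space with pseudometric $\mathsf d$, and put $m_g(T):=\sum_{l\notin T}\mathsf d(g(T\cup\{l\}),g(T))$. Then, for $\theta\le1/2$,
$$
\mathbf E\,\mathsf d\big(g(T\cup B_\theta),g(T)\big)\le2\int_0^\theta\mathbf E\,m_g(T\cup B_s)\,ds. \tag{5}
$$
Indeed, generate $(B_s)$ from independent uniform arrival times. Each absent element arrives at rate $1/(1-s)\le2$, and the total displacement is at most the sum of the jumps.

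**Coupling the faces.** Let $\xi$ be uniform on $[-1,1]^n$. Given $\xi$, let $\sigma$ consist of independent signs with mean $\xi$. Let $x(T)$ equal $\xi$ on $T$ and $\sigma$ elsewhere. Then $\sigma$ is uniform, and $x(T)$ has the law used in $\mathbf E_T$.

Write $x^{j\to\pm1}$ for $x$ with coordinate $j$ set to $\pm1$, and let $U_j(x):=u(x^{j\to1})+u(x^{j\to-1})$. The function $u$ is convex in each coordinate, so $u\le U_j$. With $K=\lceil\log_2n\rceil+1$, define
$$
\Gamma:=\max_{|T|\le K}\ \max_{j\in[n]}\ \max_{0\le r\le n}\ \binom nr^{-1}\sum_{|B|=r}U_j\big(x(T\cup B)\big).
$$
Jensen's inequality, applied one coordinate at a time, gives $\|u(x)\|_q\le\|u(\sigma)\|_q$ whenever $x\in[-1,1]^n$ has independent centred coordinates. Also, $U_j/2$ is an average of $u$ over a fair sign in coordinate $j$. Hence each term in the maximum has $L_q$ norm at most $2\|u(\sigma)\|_q$.

There are at most $(n+1)^{K+2}\le2^{K(K+2)}$ such terms. As $q\ge\max\{2,\log^2n\}$,
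$$
\|\Gamma\|_p\le\|\Gamma\|_q\le2^{1+K(K+2)/q}\|u(\sigma)\|_q\le C\|u(\sigma)\|_q. \tag{6}
$$

**Summing the minors.** Fix $(\xi,\sigma)$ and set $\alpha_j(T):=u_j(x(T))$. This does not depend on whether $j\in T$. Since $B_s$ is a mixture of uniform subsets of fixed size,
$$
\mathbf E_B\,U_j(x(T\cup B_s))\le\Gamma\qquad\text{for all }s\in[0,1],\ |T|\le K .
$$
This gives condition (a) of Lemma 9.

For condition (b), use $\partial_jh(x)=\frac12\big(h(x^{j\to1})-h(x^{j\to-1})\big)$. Apply (5), in the maximum norm, to the two maps $g_\pm(T)=h(x(T)^{j\to\pm1})$. Multilinearity gives $m_{g_\pm}(T)\le2u(x(T)^{j\to\pm1})$. The left side of (b) is thus at most $2\theta\Gamma$.

Lemma 9 therefore applies for $k\le K$. In the same way, it applies to $T\mapsto u_j(x(T\cup\{l\}))$ for any fixed $l$ and $k\le K-1$. In both cases, using $k!\ge(k/e)^k$, the sum of products over unordered $k$-sets is at most $(64ekK\Gamma)^k$.

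For $|T|=k\ge1$ and $l\notin T$, Hadamard's inequality gives, at every point,
$$
|D_T|\le k^{k/2}\prod_{j\in T}u_j,\qquad|D_{T\cup\{l\},l}|\le(k+1)^{(k+1)/2}\prod_{j\in T}u_j\le(4k)^{k/2}\prod_{j\in T}u_j .
$$
Let $\Lambda:=128eK^{5/2}\Gamma$. For $1\le k\le K$ we obtain
$$
\begin{gathered}
\sum_{|T|=k}|D_T(x(T))|\le\Lambda^k,\qquad\sum_{|T|=k}\sum_{l\in T}|D_{T,l}(x(T))|\le n\Lambda^{k-1},\\
\sum_{|T|=K}\sum_{i\notin T}|D_{T\cup\{i\},i}(x(T))|\le n\Lambda^K .
\end{gathered}\tag{7}
$$
For $k=1$, the second inequality is simply $\sum_l|h_l|\le n$.

**Closing the bound.** Put $N:=\|F(\sigma)\|_p$ and $\lambda:=\|\Lambda\|_p$. Suppose that $N>\max\{4\sqrt{np},\,8p\lambda\}$. Since $N\le n$, we have $p<n$, and hence $N>4p$.

Let $|T|=k$. For $i\notin T$, multilinearity gives $\mathbf E[\sigma_ih_i(\sigma)\mid x(T)]=\sigma_ih_i(x(T))$. Each of the other $k$ summands of $F$ differs from its counterpart by at most 2. Thus
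$$
|F(x(T))|\le\mathbf E[H_k\mid x(T)],\qquad H_k:=|F(\sigma)|+2k .
$$
Take absolute values in Lemma 8. By conditional Jensen, we may replace $|F(x(T))|$ by $H_k$ in each term. As $H_k$ depends on $T$ only through $k$, we can then apply (7).

For nonnegative integers with $r+r'\le p$, Hölder's inequality gives
$$
\mathbf E[H_k^r\Lambda^{r'}]\le(N+2k)^r\lambda^{r'}\le e^{2kp/N}N^r\lambda^{r'}\le2^kN^r\lambda^{r'} .
$$
Set $\varepsilon:=2p\lambda/N<1/4$. Dividing Lemma 8 by $N^p$ yields
$$
1\le\sum_{k\ge1}\varepsilon^k+\frac{2np}{N^2}\sum_{k\ge1}\varepsilon^{k-1}+\frac nN\varepsilon^K\le\frac13+\frac16+\frac14,
$$
a contradiction. Hence $N\le4\sqrt{np}+8p\lambda$, and (6) completes the proof. ∎

### A.4 Proof of Theorem 2

Let $(Z_i^{+1},Z_i^{-1})_{i\le n}$ be i.i.d. from $\mu$. Let $\sigma$ be an independent uniform sign vector, and put $S_\sigma:=(Z_i^{\sigma_i})_{i\le n}$. Conditionally on the pairs and the seed, define
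$$
h_i(\sigma):=\ell(A(S_\sigma),Z_i^{-1})-\ell(A(S_\sigma),Z_i^{+1})\in[-1,1].
$$
The samples $S_\sigma$ and $S_{-\sigma}$ are independent copies of $S$. Averaging $F(\sigma)$ over $S_{-\sigma}$ gives $nG$ evaluated at $S_\sigma$. Hence $n\|G\|_p\le\|F(\sigma)\|_p$.

Flipping $\sigma_j$ resamples observation $j$ and changes each $h_i$ by at most $2\Delta_j$. Therefore $u_j(\sigma)\le\Delta_j$ and $u(\sigma)\le n\overline\Delta$. Apply Proposition 7 conditionally. Then take the $L_p$ norm over the pairs and the seed, using $p\le q$. ∎

### A.5 Proof of Corollary 4

We may assume $\gamma>0$. Let $q:=\lceil\log(1/\delta)+\log^2n\rceil+2$. We write $+$ and $-$ for insertion and deletion, and define the mean effect of an insertion by
$$
\iota(S):=\int\rho\big(A(S+z),A(S)\big)\,\mu(dz).
$$

**Insertions.** Fix a sample of size $n+q$, and let $w(T)$ be the output after deleting the entries in $T$. Put
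$$
\alpha_j(T):=\rho\big(w(T\setminus\{j\}),w(T\cup\{j\})\big).
$$
Condition (a) of Lemma 9 holds with $\Gamma=\gamma$. Condition (b) follows by applying (5) to $T\mapsto w(T\setminus\{j\})$ and to $T\mapsto w(T\cup\{j\})$, each of which contributes at most $2\theta\gamma$.

Apply the lemma with $k=q$ on the ground set $[n+q]$, and take expectations over an i.i.d. sample. There are at least $n^q$ tuples. By symmetry of $A$, each contributes $\mathbf E\iota(S)^q$. Thus
$$
n\|\iota(S)\|_q\le Cq^2\log(n+q)\,\gamma .
$$

**Replacements.** We have $\Delta_j\le Y_j$, where
$$
Y_j:=\rho\big(A(S),A(S+Z_j')\big)+\rho\big(A(S+Z_j'),A(S+Z_j'-Z_j)\big).
$$
Given $S$, the $Y_j$ are independent. They lie in $[0,\gamma]$, because the two summands are distinct deletion effects for the sample $S+Z_j'$. Their conditional means sum to at most $n\iota(S)+\gamma$.

Using $e^y\le1+2y$ on $[0,1]$, we get
$$
\mathbf E\Big[\exp\Big(\sum_jY_j/\gamma\Big)\,\Big|\,S\Big]\le\exp\big(2n\iota(S)/\gamma+2\big).
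$$
Consequently,
$$
n\|\overline\Delta\|_q\le2n\|\iota(S)\|_q+(q+2)\gamma\le C\gamma\log^5(n/\delta).
$$
The claim follows from Corollary 3. ∎

## Appendix B. Proofs for Additive Influences

### B.1 Proof of Theorem 5

We bound an exponential moment by the expected number of certain fixed points of a random map, and show that there is at most one. The map is built from exponential races, a standard coupling (Maddison, 2016; Li and El Gamal, 2018). To our understanding, fixed point counting also underlies the estimate of Nguyen-Cung and Nguyen (2026), and we do not claim that viewpoint as new.

Condition on the seed and fix $\lambda>0$. For $z\in\mathcal Z^n$, put
$$
f_z(y):=\frac{e^{-\lambda\ell(A(z),y)}}{\int e^{-\lambda\ell(A(z),y')}\mu(dy')},\qquad a_T(z):=\sum_{j\in T}a_j(z).
$$
Take $n$ independent Poisson processes on $\mathcal Z\times(0,\infty)$, each with intensity $\mu(dy)\,dt$. A *selection* consists of one atom $(z_i,t_i)$ from each process.

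Given a selection, an atom $(y,t)$ receives the score $t/f_z(y)$. The *margin* $m_i$ is the logarithm of the smallest score among the other atoms of process $i$, minus the logarithm of the score of $(z_i,t_i)$. Call the selection *good* if all margins are positive and
$$
\max_{i\in T}m_i>4\lambda a_T(z)\qquad\text{for every nonempty }T\subseteq[n]. \tag{8}
$$

**There is at most one good selection.** Suppose that two good selections $(z_i,t_i)$ and $(z_i',t_i')$ differ exactly on $T\ne\emptyset$. Label them so that $a_T(z)\ge a_T(z')$. Since $z_{-T}=z'_{-T}$, condition (1) gives $\rho(A(z),A(z'))\le2a_T(z)$.

For $i\in T$, the definition of the margins gives
$$
m_i\le\log\frac{t_i'}{f_z(z_i')}-\log\frac{t_i}{f_z(z_i)},\qquad0\le\log\frac{t_i}{f_{z'}(z_i)}-\log\frac{t_i'}{f_{z'}(z_i')} .
$$
Adding the two inequalities, we find
$$
m_i\le\lambda\big[\ell(A(z),z_i')-\ell(A(z'),z_i')+\ell(A(z'),z_i)-\ell(A(z),z_i)\big]\le4\lambda a_T(z).
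$$
This contradicts (8).

**The expected number of good selections.** By Mecke's formula, we may integrate the selected atoms against their intensity and treat the other atoms as fresh Poisson processes. For fixed $z$, the scores in each process form a Poisson process of rate one. Their minima $V_i$ are therefore independent standard exponentials.

Substitute $t_i=f_z(z_i)\tau_i$. For $y\ge0$,
$$
\int_0^\infty\mathbf P\big(\log(V_i/\tau_i)>y\big)\,d\tau_i=e^{-y}.
$$
The expected number of good selections thus equals $\mathbf E[\psi(S)\prod_if_S(Z_i)]$. Here $\psi(z)$ is the probability of (8) when the $m_i$ are independent standard exponentials.

To bound $\psi$, we use a weighted form of the inequality of Daniels (1945). If (8) fails at $T$, then $y=\max_{i\in T}m_i$ satisfies
$$
W_y:=\frac{4\lambda\sum_ja_j(z)\mathbb 1\{m_j\le y\}}{1-e^{-y}}\ge\frac y{1-e^{-y}}\ge1 .
$$
As $y$ decreases, $W_y$ is a nonnegative martingale with mean $4\lambda n\overline a(z)$. Doob's maximal inequality gives $\psi(z)\ge1-4\lambda n\overline a(z)$. Hence
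$$
\mathbf E\Big[\big(1-4\lambda n\overline a(S)\big)_+\prod_if_S(Z_i)\Big]\le1. \tag{9}
$$

**Tail bound.** Hoeffding's lemma gives $\prod_if_S(Z_i)\ge\exp(\lambda nG-n\lambda^2/8)$. Let $c:=4n\beta$ and $\nu:=n/4+c^2$. For $0\le y<1$ we have $-\log(1-y)\le y+y^2/(2(1-y))$. For $\lambda<1/c$, inequality (9) therefore gives
$$
\mathbf E\big[e^{\lambda(nG-c)}\mathbb 1\{\overline a(S)\le\beta\}\big]\le\exp\Big(\frac{\nu\lambda^2}{2(1-c\lambda)}\Big).
$$
By the Chernoff bound for sub-gamma variables (Boucheron et al., 2013, Section 2.4),
$$
\mathbf P\big(nG>c+\sqrt{2\nu y}+cy,\ \overline a(S)\le\beta\big)\le e^{-y}.
$$
The threshold is at most $\sqrt{ny/2}+c(1+\sqrt y)^2$. Taking $y=\log(1/\delta)$ proves the claim for $G$. Replacing $\ell$ by $1-\ell$ proves it for $-G$. ∎

### B.2 Proof of Corollary 6

We use the propagation argument of Richards and Rebeschini (2020), applied pathwise and to a group of observations. Define the run $\widetilde X$ on $S_{-T}$ by setting the gradient to zero whenever $I_w^s\in T$. Let $e_v^s:=|X_v^s-\widetilde X_v^s|$.

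The projection is non-expansive, and so is each gradient step when $\eta\le2/\kappa$ (Hardt et al., 2016). A skipped step adds at most $\eta|g_w^s|$, where $g_w^s$ is the gradient in the original run. Hence
$$
e_v^{s+1}\le\sum_wP_{vw}\big(e_w^s+\eta|g_w^s|\,\mathbb 1\{I_w^s\in T\}\big),\qquad e_v^1=0 .
$$
Unrolling this recursion and using $\rho(w,w')\le L|w-w'|$ gives (1) with
$$
a_j(S)=\eta L\sum_{s=1}^t\sum_w(P^{t+1-s})_{vw}\,|g_w^s|\,\mathbb 1\{I_w^s=j\}.
$$
Averaging over $j$ gives the stated expression. The upper bound holds because $|g_w^s|\le L$ and every power of $P$ is stochastic. ∎
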